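# Sparse Scaling Limits of Deep Residual Networks Trained with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cont, Rossier and Xu observed that trained residual networks (ResNets) may keep finitely many layers of constant size as the depth grows. We derive this sparse regime from the training objective, for fully-connected ReLU blocks with weight decay and inputs with a bounded density. The regime is decided by the sign of the inner product between the input and output weights of each neuron. At every local minimizer, as long as the hidden states have a bounded density, neurons with a definite negative sign occupy a number of layers that is bounded independently of depth and width. The deep network limit is an ODE with jumps, in which only the jumps can reduce volume. Consequently, trained networks that compress their data have no neural ODE limit. On tasks that require compression, a ResNet of finite depth has a strictly smaller objective than every neural ODE.

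## 1 Introduction

Consider a residual network [13] with $L$ blocks of width $n$,

$$h_{k+1}=h_k+\Delta_k\,\sigma(A_kh_k+b_k),\qquad h_0=x\in\mathbb R^d, \tag{1.1}$$

where $\sigma=\mathrm{ReLU}$ acts on each component, $A_k\in\mathbb R^{n\times d}$, $b_k\in\mathbb R^n$ and $\Delta_k\in\mathbb R^{d\times n}$. Write $\theta$ for the weights and $\phi_\theta(x)=h_L$. Training with weight decay $\lambda>0$ seeks to minimize

$$J(\theta)=R(\phi_\theta)+\frac\lambda2\|\theta\|^2,\qquad R(\phi)=\mathbb E\,\ell(\phi(X),Y). \tag{1.2}$$

For large $L$, the recursion (1.1) is commonly replaced by a neural ODE [4]. This presumes that every trained layer is close to the identity. Cont, Rossier and Xu [7], following their work with Cohen [6], measured how trained weights scale with depth and found three regimes: smooth, diffusive and sparse. They derived ODE and SDE limits by taking the first two as hypotheses. In the third, a few layers stay of constant size. It appeared in their most realistic experiment, the only one with two-matrix blocks and weight decay, and they gave neither a cause nor a limit for it.

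Existing derivations of a limit from training lead to an ODE. They rely on a penalty on the differences between consecutive layers [22], on an initialization that is smooth in depth, without weight decay [17, 20], or on a fixed number of gradient steps [3, 5]. They leave open which regime the objective (1.2) selects.

A scalar computation suggests the answer. Two layers of size $a/2$ expand more than one layer of size $a$, but they contract less:

$$(1+a/2)^2>1+a,\qquad (1-a/2)^2>1-a.$$

Weight decay charges the same price for both arrangements. It should therefore spread expansion over many layers and gather contraction into a few.

**Contributions.** We prove that this asymmetry governs the nonlinear network, at any width and for any smooth loss. Call a neuron *contracting* or *expanding* according to the sign of the inner product of its input and output weights.

- At every local minimizer, contracting neurons occupy a bounded number of layers, however small their weights are (Theorem 1). This concerns the layers whose input has a bounded density.
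- The sign criterion is sharp. Expanding layers are spread out (Theorem 2). There are pairs of tasks $Y=X\pm tg(X)$ for which the optimal network has exactly one nonzero layer in one case and a neural ODE limit in the other (Theorem 3).
- The deep network limit is an ODE with jumps, whose continuous part has no contracting neurons (Theorem 4).
- Trained networks with vanishing layers cannot reduce volume anywhere (Theorem 5). Any task that requires compression therefore forces the sparse regime, and separates ResNets from neural ODEs by a strict gap in the objective (Theorem 6). These two results need no hypothesis on the hidden states.

The obstruction differs from the topological one in [8]. It applies to the target $x\mapsto x/2$, which a neural ODE represents exactly.

The main tool is a random redistribution of weight among similar neurons in nearby layers. Its quadratic variation produces an Itô correction which, for contracting neurons, does part of their work at no cost.

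The closest earlier result is due to Boix-Adsera [1], who computes the minimal weight norm of *linear* ResNets. There, amplification is shared equally between layers and contraction is left to the embedding matrices. Splitting layers to lower their cost is also used in [21]. The sparsity in time found in [10] comes from a loss applied at every depth, and the fast transitions in [16] come from a large leak in the skip connection. Both occur within an ODE model.

Our results concern local minimizers and near-minimizers of (1.2). We do not study the trajectory of gradient descent, and our constants grow exponentially with $d$ and $\|\theta\|^2$.

**Outline.** Section 2 defines the scaling regimes. Section 3 determines how trained weights scale. Section 4 identifies the deep network limit. Section 5 studies the Jacobian and deduces when the sparse regime is unavoidable.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $S^{d-1}$ for the unit sphere of $\mathbb R^d$, and $x_\pm=\max(\pm x,0)$. The symbol $\mathbb E$ averages over the data $(X,Y)$. The symbol $\mathbf E$ averages over auxiliary random variables, which take finitely many values and are independent of the data.

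## 2 Scaling regimes

### 2.1 Neurons and trained weights

**Assumption 1** (Data and loss). The input $X$ is bounded and has a density bounded by $\rho_0$. The loss $\ell(h,y)\ge0$ is $\mathcal C^2$ in $h$. The functions $\ell$, $\nabla_h\ell$ and $\nabla_h^2\ell$ are bounded on bounded sets of $h$, uniformly over the values $y$ of $Y$.

This assumption is in force throughout. It covers the squared error with bounded targets and the cross-entropy with a linear readout.

A neuron $i$ of layer $k$ consists of a column of $\Delta_k$ and the matching row of $(A_k,b_k)$. Its *amplitude* $a_i$ is the product of their norms. If $a_i>0$, the neuron is *active*, and normalizing the two vectors gives its *direction*

$$\omega_i=(v_i,(u_i,\tau_i))\in\mathbb S:=S^{d-1}\times S^d .$$

For $\omega=(v,(u,\tau))$, define the vector field and the *alignment*

$$f_\omega(h)=v\,\sigma(u\cdot h+\tau),\qquad c(\omega)=u\cdot v\in[-1,1].$$

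The neuron is contracting if $c(\omega)<0$ and expanding if $c(\omega)>0$. Equation (1.1) becomes

$$h_{k+1}=h_k+F_k(h_k),\qquad F_k=\sum_{i\in\text{layer }k}a_if_{\omega_i}.$$

The *mass* of layer $k$ is $m_k=\sum_{i\in\text{layer }k}a_i$.

As in [18], we have $\frac12\|\theta\|^2\ge\sum_km_k$, with equality if and only if the two vectors of each neuron have equal norms. We then call $\theta$ *balanced*. An unbalanced neuron can be rescaled continuously so as to lower $\|\theta\|$ without changing $\phi_\theta$, so local minimizers are balanced. For balanced weights,

$$m_k=\|\Delta_k\|_F^2=\|A_k\|_F^2+\|b_k\|^2,\qquad J(\theta)=R(\phi_\theta)+\lambda\sum_km_k .$$

All networks constructed below are balanced.

**Definition 1** (Trained weights). Let $\Theta_M$ be the set of balanced networks, of any depth and width, with total mass at most $M$. Set $e(\theta)=0$ if $\theta$ is a local minimizer of $J$. Otherwise set $e(\theta)=J(\theta)-\min J$, where the minimum is over networks of the same depth and width. A sequence $\theta^{(L)}\in\Theta_M$ is *trained* if $e(\theta^{(L)})\to0$.

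The bound on the mass is automatic, with $M=R(\mathrm{id})/\lambda$, for any network that does at least as well as $\theta=0$.

Constants $C$ and $O(\cdot)$ may depend on $d$, $M$, $\lambda$, $\ell$, the law of $(X,Y)$, and the number $\rho$ introduced below. They never depend on $L$ or $n$.

**Remark 1.** A factor $\delta^{(L)}$ in front of the blocks, combined with weight decay $\lambda\delta^{(L)}$, gives the same problem after replacing $\theta$ by $\sqrt{\delta^{(L)}}\,\theta$. Our results therefore include the neural ODE normalization $\delta^{(L)}=1/L$.

### 2.2 Vanishing and sparse layers

On $\Theta_M$, the root sum of squares of the weights is bounded. The regimes differ in the maximum norm.

**Scaling regime V** (Vanishing layers). $\lim_{L\to\infty}\max_km_k=0$.

**Scaling regime S** (Sparse). $\liminf_{L\to\infty}\max_km_k>0$.

Every discretization of a neural ODE with vanishing steps lies in regime V. In regime S some layers are of constant size, and at most $M/s$ layers have mass above any given $s>0$.

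**Definition 2.** An index $0\le k\le L$ is *$\rho$-regular* if $h_k$, with $h_0=X$, has a density bounded by $\rho$.

**Lemma 1** (Elementary bounds). *Let $\theta\in\Theta_M$.*

*(i) Hidden states satisfy $1+\|h_k\|^2\le e^{2M}(1+\|x\|^2)$. Compositions of layers are $e^M$-Lipschitz.*

*(ii) If $m_k<1$, then $\mathrm{id}+F_k$ is a bi-Lipschitz homeomorphism and $\det(I+DF_k)\ge1-m_k$ almost everywhere. If $k$ is also $\rho$-regular, then $k+1$ is $\rho/(1-m_k)$-regular.*

*(iii) If $\max_km_k\le s<1$, then every index is $\rho_0e^{M/(1-s)}$-regular.*

*Proof.* The block $F_k$ is $m_k$-Lipschitz and $\|F_k(h)\|\le m_k\sqrt{1+\|h\|^2}$. This gives (i) and the invertibility in (ii). The matrix $B=DF_k=\sum_ia_i\mathbb 1_{\{u_i\cdot h+\tau_i>0\}}v_iu_i^\top$ has nuclear norm at most $m_k$, so

$$\log\det(I+B)=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\operatorname{tr}B^j,\qquad|\operatorname{tr}B^j|\le m_k^j. \tag{2.1}$$

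The sum is at least $\log(1-m_k)$. A change of variables completes (ii), and iterating gives (iii). ∎

## 3 Scaling behavior of trained weights

### 3.1 Contracting neurons

**Theorem 1** (Contraction is sparse). *Let $\rho>0$, $\kappa\in(0,1]$ and $\theta\in\Theta_M$. Let $I_\kappa$ be the set of active neurons that lie in $\rho$-regular layers and satisfy $c(\omega_i)\le-\kappa$.*

*(i) If $\theta$ is a local minimizer of $J$, then $I_\kappa$ is contained in at most $C\kappa^{-2d}$ layers.*

*(ii) For any $\theta$ and $s>0$, the neurons of $I_\kappa$ in layers of mass at most $s$ have total amplitude at most*

$$C\kappa^{-2d}\Big(s+\sqrt{e(\theta)/\kappa}\Big).$$

Part (i) places no lower bound on amplitudes. In all other regular layers, such neurons are absent altogether. By Lemma 1, regularity is automatic until a layer of mass close to $1$ or larger has been passed. Nothing is assumed about the layers that follow.

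**Remark 2.** The proof changes only amplitudes. Part (i) therefore still holds when a readout is trained together with $\theta$, with $C$ depending on its norm.

### 3.2 Expanding neurons

**Theorem 2** (Expansion is spread out). *There is a constant $C_1$, independent of $\lambda$, with the following property. Let $\theta\in\Theta_M$ be a global minimizer of depth $L$, and let $\kappa\in(0,1]$. Suppose that the directions of all active neurons of layer $k$ lie within $\lambda\kappa/C_1$ of some $\omega$ with $c(\omega)\ge\kappa$. Then $m_k\le C/\sqrt{\kappa L}$. If all layers are $\rho$-regular, then*

$$m_k\le\frac{C}{\sqrt\kappa\,L}.$$

For width $n=1$, the hypothesis only says that the neuron has alignment at least $\kappa$. The second bound gives $\|\Delta_k\|_F=O(L^{-\alpha})$ and $\|A_k\|_F=O(L^{-\beta})$ with $\alpha=\beta=\frac12$. These exponents lie on the line $\alpha+\beta=1$ that [7] associates with ODE limits.

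### 3.3 A transition between the two regimes

Both behaviors occur in pure form, at every width. Let $g:\mathbb R^d\to\mathbb R^d$ be bounded on the support of $X$, and put $G(\omega)=\mathbb E[g(X)\cdot f_\omega(X)]$.

**Theorem 3** (The sign selects the regime). *Suppose that $G$ attains its maximum $G^*>0$ at a unique $\omega^*$, and that $c(\omega^*)\ne0$. Let $\ell(h,y)=\frac12\|h-y\|^2$ and $Y=X+tg(X)$. For every small $t>0$ there is $\lambda_t<tG^*$ such that the following holds for $\lambda\in(\lambda_t,tG^*)$, for all $L$ and $n$, and for every global minimizer.*

*(i) If $c(\omega^*)<0$, exactly one layer is nonzero.*

*(ii) If $c(\omega^*)>0$, then $\max_km_k\le C/L$.*

*In both cases the total mass is at least $1/C$.*

Replacing $g$ by $-g$ reverses $v^*$, and hence the sign of $c(\omega^*)$. Of the two tasks $X\pm tg(X)$, one is therefore in regime S and the other in regime V.

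For an example, let $X$ lie in the positive orthant. Let $(u,\tau)$ be the positive unit top eigenvector of the second moment matrix of $(X,1)$, and let $v$ be a unit vector with $u\cdot v\neq0$. By the Cauchy–Schwarz inequality, $g=f_{(v,(u,\tau))}$ satisfies the hypothesis.

### 3.4 Detailed proofs

#### 3.4.1 Preliminary results

We first bound the effect of a random perturbation on the risk. Let $\theta,\theta'\in\Theta_{2M}$, where $\theta'$ is random and agrees with $\theta$ from layer $q$ onwards. Suppose that $q$ is $2\rho$-regular for $\theta$, and that $\delta=h_q'-h_q$ satisfies $\|\delta\|\le r$. Then

$$\mathbf E\,R(\phi_{\theta'})\le R(\phi_\theta)+C\big(\mathbb E\|\mathbf E\delta\|+r^2\big). \tag{3.1}$$

Indeed, let $\Phi$ be the composition of the layers from $q$ onwards. Taylor's formula for $\ell$ bounds the mean change in the loss by $C\|\mathbf E\Phi(h_q+\delta)-\Phi(h_q)\|+Cr^2$. Lemma 5 in the Appendix then gives (3.1).

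A ReLU neuron satisfies $(Df_\omega)f_\omega=c(\omega)f_\omega$. The next lemma shows that this identity is stable, even near the kink.

**Lemma 2** (Self-interaction). *Let $\|\omega'-\omega\|\le\eta$ and $c=c(\omega)$, with $h$, $\eta$ and $\varepsilon$ bounded. Suppose that $\delta=Sf_\omega(h)+O(\eta\varepsilon)$, where $S=O(\varepsilon)$ and $(cS)_-=O(\eta)$. Then*

$$f_{\omega'}(h+\delta)-f_{\omega'}(h)=cSf_\omega(h)+O(\eta\varepsilon).$$

*Proof.* Put $z=u\cdot h+\tau$. The left side equals $v'\,\vartheta\,(u'\cdot\delta)$, where $\vartheta\in[0,1]$ is the fraction of the segment $[h,h+\delta]$ on which the preactivation of $\omega'$ is positive. We have

$$u'\cdot\delta=cS\sigma(z)+O(\eta\varepsilon).$$

That preactivation is therefore at least $z-C\eta$ on the whole segment. Hence either $\vartheta=1$ or $\sigma(z)\le C\eta$. In both cases $\vartheta\sigma(z)=\sigma(z)+O(\eta)$, and the claim follows. ∎

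We now describe the redistribution. Fix $\theta\in\Theta_M$ and a *window* of layers $p\le k<q$ with total mass at most $\eta\le\frac12$, where $p$ is $\rho$-regular. Let $I$ be a set of active neurons in the window whose directions lie within $\eta$ of some $\omega$ with $c=c(\omega)<0$. Write $I(k)$ for those in layer $k$.

Let $(\xi_i)_{i\in I}$ be random numbers and $i^*\in I$ a random index. Suppose that, for some $\varepsilon\le\eta$,

$$\mathbf E\xi_i=0,\qquad\sum_i\xi_i=0,\qquad\sum_i|\xi_i|\le2\varepsilon.$$

Define the increments, their partial sums and their quadratic variation by

$$\Xi_k=\sum_{i\in I(k)}\xi_i,\qquad S_k=\sum_{p\le l<k}\Xi_l,\qquad V=\sum_k\Xi_k^2 .$$

Let $\theta'$ be the network in which each $a_i$, $i\in I$, is replaced by $a_i+\zeta_i$, where

$$\zeta_i=\xi_i+\tfrac c2\,V\,\mathbb 1_{\{i=i^*\}}.$$

**Lemma 3** (Itô correction). *If the new amplitudes are nonnegative, then*

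$$\mathbf E\,J(\theta')\le J(\theta)-\frac{\lambda|c|}2\,\mathbf EV+C_0\,\eta\,\varepsilon^2,$$

*where $C_0$ does not depend on $\lambda$.*

*Proof.* The total mass changes by $cV/2\le0$. It thus suffices to show that the mean risk increases by at most $C_0\eta\varepsilon^2$.

Fix an input, and put $\delta_k=h_k'-h_k$ and $f=f_\omega(h_p)$. Then $\delta_p=0$ and

$$\delta_{k+1}-\delta_k=\underbrace{F_k(h_k')-F_k(h_k)}_{P_k}+\underbrace{\sum_{i\in I(k)}\zeta_if_{\omega_i}(h_k')}_{Q_k}. \tag{3.2}$$

*Step 1: First order.* In the window, $h_k$ and $h_k'$ stay within $O(\eta)$ of $h_p$. So $f_\omega(h_k)$ and $f_{\omega_i}(h'_k)$ both equal $f+O(\eta)$.

We have $\|P_k\|\le m_k\|\delta_k\|$, $V\le4\varepsilon^2$ and $\sum_i|\zeta_i|\le3\varepsilon$. Grönwall's inequality gives $\delta_k=O(\varepsilon)$. Substituting this back into (3.2), and using $S_q=0$,

$$\delta_k=S_kf+O(\eta\varepsilon),\qquad\delta_q=O(\eta\varepsilon). \tag{3.3}$$

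*Step 2: Second order.* Since $|S_k|\le2\varepsilon\le2\eta$, Lemma 2 gives

$$f_{\omega_i}(h_k')=f_{\omega_i}(h_k)+cS_kf+O(\eta\varepsilon),\qquad i\in I(k).$$

Therefore

$$\sum_kQ_k=\sum_k\sum_{i\in I(k)}\xi_if_{\omega_i}(h_k)+c\Big(\sum_kS_k\Xi_k+\frac V2\Big)f+O(\eta\varepsilon^2).$$

The first sum has mean zero. By the discrete Itô formula, the bracket equals $S_q^2/2=0$. Hence

$$\Big\|\mathbf E\sum_{p\le k<q}Q_k\Big\|\le C\eta\varepsilon^2 .$$

The same expansion shows that every partial sum of the $Q_k$ has mean $O(\varepsilon^2)$.

*Step 3: The unperturbed blocks.* Let $W=\sum_k\|\mathbf EP_k\|$. By Step 2,

$$\|\mathbf E\delta_k\|\le W+C\varepsilon^2,\qquad\|\mathbf E\delta_q\|\le W+C\eta\varepsilon^2 .$$

The product of the factors $1-m_k$ over the window is at least $\frac12$. By Lemma 1, all indices $p\le k\le q$ are $2\rho$-regular. Lemma 5, applied to $F_k$ with $r=C\varepsilon$, gives

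$$\|\mathbf EP_k\|\le m_k\|\mathbf E\delta_k\|+D_k(h_k),\qquad\mathbb E\,D_k(h_k)\le Cm_k\varepsilon^2 .$$

Summing over $k$ yields $W\le\eta(W+C\varepsilon^2)+\sum_kD_k(h_k)$. As $\eta\le\frac12$, we obtain $\mathbb EW\le C\eta\varepsilon^2$, and so $\mathbb E\|\mathbf E\delta_q\|\le C\eta\varepsilon^2$.

By (3.3), we may apply (3.1) with $r=C\eta\varepsilon$. This completes the proof. ∎

#### 3.4.2 Proof of Theorem 1

Set $\eta=\kappa\min\{\frac12,\lambda/(8C_0)\}$.

*Step 1: Boxes.* Call a layer *heavy* if $m_k>\eta/2$. There are at most $2M/\eta$ heavy layers. Split each run of consecutive other layers greedily into windows of mass at most $\eta$. Every window but the last in its run has mass above $\eta/2$, so there are at most $4M/\eta+1$ windows.

Partition the $(2d-1)$-dimensional manifold $\mathbb S$ into $O(\eta^{-(2d-1)})$ cells of diameter at most $\eta$. A *box* is the set of neurons of $I_\kappa$ in a given window with directions in a given cell. There are at most $C\kappa^{-2d}$ boxes and heavy layers in total.

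Lemma 3 applies to any nonempty subset $I$ of a box. We start the window at the first layer that meets $I$, which is $\rho$-regular, and take for $\omega$ the direction of any neuron of $I$.

*Step 2: Proof of (i).* Suppose that a box contains neurons $i,j$ in different layers. Take $\xi_i=-\xi_j=\pm\varepsilon$ with a fair random sign, and $i^*=i$. Then $V=2\varepsilon^2$. For small $\varepsilon$ the new amplitudes are positive, and

$$\mathbf EJ(\theta')\le J(\theta)-(\lambda\kappa-C_0\eta)\varepsilon^2<J(\theta). \tag{3.4}$$

Both values of $\theta'$ tend to $\theta$ as $\varepsilon\to0$, which contradicts local minimality. So each box lies in a single layer, and (i) follows.

*Step 3: Proof of (ii).* For local minimizers, (ii) follows from (i). Otherwise, let $I$ consist of the neurons of one box that lie in layers of mass at most $s$. Let $\varepsilon\le\eta$ be their total amplitude, and suppose $\varepsilon\ge2s$.

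Choose $i^*=i$ with probability $a_i/\varepsilon$, and set $\xi_i=\varepsilon\mathbb 1_{\{i=i^*\}}-a_i$. This moves all the amplitude to one neuron. Here $V\le2\varepsilon^2$, so the new amplitude $\varepsilon+cV/2$ of that neuron is nonnegative. With $\alpha_k=\sum_{i\in I(k)}a_i\le s$,

$$\mathbf EV=\sum_k\alpha_k(\varepsilon-\alpha_k)\ge\varepsilon(\varepsilon-s)\ge\varepsilon^2/2 .$$

The network $\theta'$ has the same depth and width as $\theta$. Lemma 3 therefore gives

$$e(\theta)\ge J(\theta)-\mathbf EJ(\theta')\ge\lambda\kappa\varepsilon^2/8.$$

In all cases, $\varepsilon\le2s+\sqrt{8e(\theta)/(\lambda\kappa)}$. Each heavy layer of mass at most $s$ contributes at most $s$. Summing over boxes and heavy layers proves (ii). ∎

#### 3.4.3 Proof of Theorem 2

We may assume $L\ge2$. The plan is to delete a light layer and use the free slot to split layer $k$.

*Step 1: Deleting a layer.* Choose $l\ne k$ with $m_l\le M/(L-1)$. Let $\theta^0$ and $\theta^2$ be obtained by multiplying $F_l$ by $0$ and by $2$. Lemma 1 gives $J(\theta^0)\le J(\theta)+Cm_l$.

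If all layers are $\rho$-regular, this improves to $J(\theta^0)\le J(\theta)+Cm_l^2$. To see this we may assume $m_l\le\frac12$, so that $l+1$ is $2\rho$-regular. The two networks change $h_{l+1}$ by $\mp F_l(h_l)$ and the mass by $\mp m_l$. By (3.1),

$$\tfrac12\big(J(\theta^0)+J(\theta^2)\big)\le J(\theta)+Cm_l^2 .$$

The claim follows because $J(\theta^2)\ge J(\theta)$.

*Step 2: Splitting layer $k$.* Write $F=F_k$, $m=m_k$ and $c=c(\omega)$. Let $\eta\le\lambda\kappa/C_1$ be the largest distance from $\omega$ to a direction in the layer. Then $F=mf_\omega+O(\eta m)$ on bounded sets.

Let $\nu\in(0,\frac12]$ solve $2\nu+cm\nu^2=1$, so that $\nu\ge1/(2+M)$. Lemma 2, with $S=\nu m$ and $\varepsilon=m$, gives

$$F(h+\nu F(h))=(1+cm\nu)F(h)+O(\eta m^2).$$

Consequently,

$$(\mathrm{id}+\nu F)\circ(\mathrm{id}+\nu F)=\mathrm{id}+F+O(\eta m^2).$$

In $\theta^0$, drop the empty layer and replace layer $k$ by these two layers. The depth is again $L$. The mass falls by $m(1-2\nu)=c\nu^2m^2$, and the risk changes by $O(\eta m^2)$. For $C_1$ large, the objective falls by at least $\lambda\kappa m^2/(2(2+M)^2)$.

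Since $\theta$ is a global minimizer, this gain cannot exceed the cost of Step 1. Hence $\kappa m^2\le C/L$ in general, and $\kappa m^2\le C/L^2$ in the regular case. ∎

#### 3.4.4 Proof of Theorem 3

Let $tG^*/2\le\lambda<tG^*$ and $\gamma=tG^*-\lambda$. Let $\theta$ be a global minimizer with total mass $m$, and put $U=\phi_\theta-\mathrm{id}$. Norms and inner products of functions are taken in $L^2$ of the law of $X$. In Steps 1 and 2, constants depend only on $g$ and this law.

*Step 1: The mass is of order $\gamma$.* From $\lambda m\le J(0)$ we get $m\le t\|g\|^2/G^*$, which is at most $\frac12$ for small $t$. Moreover,

$$0\ge J(\theta)-J(0)=\tfrac12\|U\|^2-t\langle g,U\rangle+\lambda m .$$

Thus $t\|g\|\|U\|\ge\lambda m$, and so $\|U\|\ge G^*m/(2\|g\|)$. Since $U=\sum_ia_if_{\omega_i}+O(m^2)$, we also have $\langle g,U\rangle\le G^*m+Cm^2$. For small $t$ these bounds give

$$J(\theta)-J(0)\ge m^2/C-\gamma m .$$

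On the other hand, the single neuron $\omega^*$ with amplitude $\gamma/\|f_{\omega^*}\|^2$ achieves $J-J(0)=-\gamma^2/(2\|f_{\omega^*}\|^2)$. Hence $\gamma/C\le m\le C\gamma$.

*Step 2: All directions are close to $\omega^*$.* Lower an active amplitude $a_i$ by $\varepsilon$. The later layers compose to the identity plus an $O(m)$-Lipschitz map, so $\phi_\theta$ changes by $-\varepsilon f_{\omega_i}+O(\varepsilon m)$. The objective changes by

$$\varepsilon\big(tG(\omega_i)-\lambda+O(m)\big)+O(\varepsilon^2).$$

This is nonnegative, so $G^*-G(\omega_i)\le C\gamma/t$. Now fix $t$ and let $\gamma\to0$. Then $m\to0$ and, by compactness of $\mathbb S$, $\max_i\|\omega_i-\omega^*\|\to0$. Both limits are uniform in $L$ and $n$.

*Step 3: Conclusion.* All layers are $2\rho_0$-regular, since $m\le\frac12$. Put $\kappa=|c(\omega^*)|$ and take $\gamma$ small.

If $c(\omega^*)<0$, Lemma 3 applies with the whole network as its window, $\omega=\omega^*$, and some $\eta<\lambda\kappa/C_0$. By (3.4), no two active neurons lie in different layers. If $c(\omega^*)>0$, Theorem 2 applies to every layer. ∎

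## 4 Deep network limit

### 4.1 Jump–flow networks

We measure depth by accumulated mass. This change of time is standard in impulsive control [2]. We combine it with relaxed controls [24] and with equations on a closed set of times [14].

**Definition 3.** A *jump–flow network* is a triple $(T,Z,\pi)$. Here $Z\subset[0,T]$ is closed and contains $0$ and $T$, and $\pi$ is a measure on $[0,T]\times\mathbb S$ whose first marginal is Lebesgue measure. With $[r]=\max(Z\cap[0,r])$, its hidden state and objective are

$$H_t=x+\int_{[0,t]\times\mathbb S}f_\omega\big(H_{[r]}\big)\,\pi(\mathrm dr,\mathrm d\omega),\qquad J=R(H_T)+\lambda T. \tag{4.1}$$

Equation (4.1) has a unique solution by Picard iteration. Each *gap*, meaning a component $(t,t')$ of $[0,T]\setminus Z$, acts as one residual layer of mass $t'-t$. On $Z$, the state follows an ODE.

When $Z=[0,T]$, we call the network a *neural ODE*. After a change of time, this class contains every equation $\dot H=\bar\Delta_t\sigma(\bar A_tH+\bar b_t)$ of any width. The corresponding $T$ is at most half the squared $L^2$ norm of the weights.

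A ResNet corresponds to a finite $Z$. Take $t_k=\sum_{l<k}m_l$, $Z=\{t_k\}$, and $\pi=\mathrm dr\otimes m_k^{-1}\sum_ia_i\delta_{\omega_i}$ on $(t_k,t_{k+1})$. Then $H_{t_k}=h_k$.

We say that networks *converge* if $T$ converges, $Z$ converges in Hausdorff distance, and $\pi$ converges weakly.

### 4.2 Limits of trained networks

**Theorem 4** (Jump–flow limit). *Let $\theta^{(L)}$ be a trained sequence, of arbitrary widths. Along a subsequence it converges to a jump–flow network $(T,Z,\pi)$. The hidden states converge to the solution of (4.1), uniformly in $t$ and in bounded $x$. Every such limit has the following properties.*

*(i) Suppose that all layers are $\rho$-regular for a fixed $\rho$. This holds for large $L$ whenever all gaps of $Z$ are shorter than $1$. Then $c(\omega)\ge0$ for $\pi$-almost every $(r,\omega)\in Z\times\mathbb S$.*

*(ii) Suppose that the $\theta^{(L)}$ are global minimizers of fixed width $n$. Then each gap carries at most $n$ directions, and the limit minimizes $J$ among jump–flow networks with this property.*

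*(iii) If moreover $n=1$, the direction of each gap satisfies $c(\omega)\le0$.*

By (i), the continuous part has a vector field with nonnegative divergence. For optimal networks of width one with regular layers, the classification is complete up to neurons of zero alignment: contracting neurons jump and expanding neurons flow.

### 4.3 Detailed proofs

#### 4.3.1 Preliminary result

**Lemma 4** (Compactness and approximation).

*(i) Jump–flow networks with $T\le M$ form a sequentially compact set. Their convergence implies that of $H$, uniformly in $t$ and in bounded $x$, and hence that of $J$.*

*(ii) If each gap carries at most $n$ directions, then $J(T,Z,\pi)$ is a limit of objectives of ResNets of width $n$. If $Z=[0,T]$, these can be chosen with $\max_km_k\to0$.*

*Proof.* Compactness is standard for closed subsets and for measures of bounded mass on a compact space. Let $(T_j,Z_j,\pi_j)\to(T,Z,\pi)$, and extend the hidden states as constants to $[0,M]$. For bounded $x$ they are uniformly bounded and equi-Lipschitz in $(t,x)$. It suffices to show that any uniform limit point $H$ solves (4.1).

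We have $[r]_j\to[r]$ if $r\notin Z$, and also if $r$ is a limit of points of $Z$ from the left. This covers all but countably many $r$. By dominated convergence, replacing $H^j_{[r]_j}$ by $H_{[r]}$ in the integral against $\pi_j$ causes a vanishing error. The function $\mathbb 1_{\{r\le t\}}f_\omega(H_{[r]})$ is bounded and $\pi$-almost everywhere continuous, so its integrals converge. This proves (i).

For (ii), only the $\mathbb S$-marginal of $\pi$ on a gap affects $H_T$. We may therefore take $\pi$ to be a product measure on each gap. Keep the gaps longer than $1/j$ as layers. Cut the rest of $[0,T]$ into intervals $P$ of length at most $1/j$, and cut $\mathbb S$ into cells $Q$ of diameter at most $1/j$. Replace each $P$ by consecutive one-neuron layers, one for each $Q$, with amplitude $\pi(P\times Q)$ and a direction in $Q$. These ResNets converge to $(T,Z,\pi)$, and (i) applies. ∎

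#### 4.3.2 Proof of Theorem 4

Convergence follows from Lemma 4. If all gaps of $Z$ are shorter than $1$, then $\limsup_L\max_km_k<1$, and Lemma 1(iii) gives regularity.

For (i), fix $\kappa\in(0,1]$ and $s>0$. Let $O_L$ be the union of the intervals $[t_k,t_{k+1}]$ longer than $s$. There are at most $M/s$ of them. Along a further subsequence they converge to finitely many closed intervals, whose union $O$ meets $Z$ in a finite set. The symmetric difference of $O_L$ and $O$ has vanishing length. The set $O^c\times\{c<-\kappa\}$ is open, so weak convergence and Theorem 1(ii) give

$$\pi\big(Z\times\{c<-\kappa\}\big)\le\liminf_L\pi_L\big(O_L^c\times\{c<-\kappa\}\big)\le C\kappa^{-2d}s .$$

Let $s\to0$, and then $\kappa\to0$.

For (ii), each gap of $Z$ is the limit of the intervals of single layers, so it carries at most $n$ directions. Any ResNet of width $n$ can be padded with empty layers, so its objective is at least $\lim_LJ(\theta^{(L)})=J(T,Z,\pi)$. Lemma 4(ii) extends this inequality to the stated class.

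For (iii), suppose a gap had a direction with $c(\omega)>0$. By the first bound of Theorem 2, the layers converging to it would have mass $O(L^{-1/2})$. This contradicts the positive length of the gap. ∎

## 5 Asymptotic analysis of the Jacobian

### 5.1 Volume and the sparse regime

We now turn the restriction on neurons into a restriction on the learned function. Only Assumption 1 is needed.

**Theorem 5** (Small trained layers cannot compress). *Let $\theta\in\Theta_M$ and $s=\max_km_k\le\frac12$. Then $\phi_\theta$ is a bi-Lipschitz homeomorphism and, for almost every $x\in\mathbb R^d$,*

$$\log\det D\phi_\theta(x)\ge-C\Big(s+\sqrt{e(\theta)}\Big)^{1/(2d+2)} .$$

The best risk attainable without compression is

$$R_{\exp}=\inf\big\{R(\phi):\ \phi\text{ is a bi-Lipschitz homeomorphism of }\mathbb R^d,\ \det D\phi\ge1\text{ a.e.}\big\}.$$

For a fixed width $n$, let $J_*$ be the infimum of $J$ over all depths.

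**Theorem 6** (Compression forces the sparse regime).

*(i) Every $\theta\in\Theta_M$, of any depth and width, satisfies*

$$\max_k\|\Delta_k\|_F^2+\sqrt{e(\theta)}\ \ge\ \frac1C\,\big(R_{\exp}-R(\phi_\theta)\big)_+^{2d+2}.$$

*In particular, every trained sequence with $\limsup_LR(\phi_{\theta^{(L)}})<R_{\exp}$ is in Scaling regime S.*

*If $J_*<R_{\exp}$, there are also $\gamma>0$ and $L_0$ with the following properties.*

*(ii) Every neural ODE has $J\ge J_*+\gamma$, whereas some ResNet of depth $L_0$ has $J\le J_*+\gamma/2$.*

*(iii) Replace $R$ by the empirical risk of $N$ independent samples. Almost surely there is $N_0$ such that, for all $N\ge N_0$ and all $L\ge L_0$, every global minimizer has $\max_k\|\Delta_k\|_F^2>\gamma$.*

In (iii), $N_0$ does not depend on $L$. The conclusion therefore holds for a fixed training set as $L\to\infty$.

**Remark 3** (Tasks that require compression). Take $\ell=\frac12\|h-y\|^2$ and $Y=f_{\rm true}(X)$. Then $R_{\exp}>0$ in each of the following cases.

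- *The targets lie in a compact null set*, as one-hot labels do. For every admissible $\phi$, the density of $\phi(X)$ is at most $\rho_0$. Choose $r>0$ so that the $r$-neighborhood of the target set has volume at most $1/(2\rho_0)$. Then $R_{\exp}\ge r^2/4$.
- *On some closed ball $B$ where $X$ has positive density, $f_{\rm true}$ is $\mathcal C^1$ with $|\det Df_{\rm true}|<1$.* Admissible maps push Lebesgue measure on $B$ to a measure dominated by Lebesgue measure. This property passes to almost everywhere limits, and $f_{\rm true}$ does not have it.

In both cases, universal approximation [15] provides a network with risk below $R_{\exp}$ once $n$ is large. Then $J_*<R_{\exp}$ for all small $\lambda$.

### 5.2 Link with numerical experiments

For their CIFAR-10 networks, the authors of [7] report a root sum of squares of constant order and a maximum norm that barely decreases with depth. They infer that finitely many weights stay of constant order. This is the behavior established in Theorem 6. Their blocks are convolutional and are followed by a further ReLU, so our theorems prove the phenomenon for the fully-connected analogue of that experiment. The identity behind Lemma 2 does not extend to general convolution kernels.

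Theorem 1 also makes a prediction that can be checked from the weights: after long training with weight decay, negatively aligned neurons should be confined to few layers. Alignments between input and output weights have been measured in other architectures and training setups [11, 19]. The experiments in [9] likewise indicate that a trained stage is not a single ODE with weights varying smoothly in depth.

### 5.3 Proofs

#### 5.3.1 Proof of Theorem 5

By Lemma 1, all layers are bi-Lipschitz and $\rho_0e^{2M}$-regular. Since $m_k\le\frac12$, equation (2.1) gives $\log\det(I+DF_k)\ge\operatorname{tr}DF_k-m_k^2$. By the chain rule, almost everywhere,

$$\log\det D\phi_\theta\ge-\sum_ia_i\,c(\omega_i)_--Ms .$$

Let $w=s+\sqrt{e(\theta)}$. The claim is immediate if $w=0$ or $w>1$. Otherwise, separate the neurons according to whether $c(\omega_i)>-\kappa$. Theorem 1(ii) gives

$$\sum_ia_i\,c(\omega_i)_-\le\kappa M+C\kappa^{-2d-1}w .$$

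Taking $\kappa=w^{1/(2d+2)}$ proves the theorem. ∎

#### 5.3.2 Proof of Theorem 6

*Step 1: Proof of (i).* Keep the notation $w=\max_km_k+\sqrt{e(\theta)}$. Since $R_{\exp}\le R(\mathrm{id})$, we may assume $w\le\frac12$. By Theorem 5, the dilated map $\exp(Cw^{1/(2d+2)})\,\phi_\theta$ is admissible in the definition of $R_{\exp}$. The loss is Lipschitz on bounded sets, so

$$R_{\exp}\le R(\phi_\theta)+Cw^{1/(2d+2)} .$$

*Step 2: Proof of (ii).* Let $\gamma\le(R_{\exp}-J_*)/2$, and let $\theta$ be balanced, of width $n$, with $J(\theta)<J_*+\gamma$. Then its mass is at most $R(\mathrm{id})/\lambda$. Also $e(\theta)\le\gamma$ and $R_{\exp}-R(\phi_\theta)\ge(R_{\exp}-J_*)/2$.

By (i), $\max_km_k+\sqrt\gamma$ is bounded below by a positive constant that does not depend on $\gamma$. For $\gamma$ small enough we obtain, at every depth,

$$J(\theta)<J_*+\gamma\quad\Longrightarrow\quad\max_km_k>\gamma. \tag{5.1}$$

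By Lemma 4(ii), the objective of a neural ODE is a limit of objectives of ResNets with $\max_km_k\to0$. It is therefore at least $J_*+\gamma$. The depth $L_0$ exists by the definition of $J_*$.

*Step 3: Proof of (iii).* Let $\widehat J_N$ be the empirical objective. Its global minimizers are balanced and lie in $\Theta_M$ with $M=\operatorname{ess\,sup}\ell(X,Y)/\lambda$.

By Lemma 1, the maps $\phi_\theta$ with $\theta\in\Theta_M$ are bounded and equi-Lipschitz on the support of $X$. They thus form a totally bounded set in the uniform norm. The strong law of large numbers, applied to finite nets of this set, gives

$$\sup_{\theta\in\Theta_M}|\widehat J_N(\theta)-J(\theta)|\to0\quad\text{almost surely}.$$

Once this supremum is below $\gamma/4$, every empirical minimizer of depth $L\ge L_0$ satisfies $J<J_*+\gamma$. We conclude by (5.1). ∎

## A Auxiliary lemma

ReLU networks are not twice differentiable. The next lemma supplies a second-order estimate on average, with constants independent of depth. It uses the control functions of Veselý and Zajíček [23] and the stability of differences of convex functions under composition, which goes back to Hartman [12].

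**Lemma 5.** *Let $\Phi$ be either a block $F_k$, with $\Lambda=m_k$, or a composition of layers of total mass at most $M$, with $\Lambda=e^{2M}$. For every $r>0$ there is a function $D\ge0$ on $\mathbb R^d$ with the following properties.*

*(i) For every $h$ and every random vector $\delta$ with $\|\delta\|\le r$,*

$$\|\mathbf E\Phi(h+\delta)-\Phi(h)\|\le\Lambda\|\mathbf E\delta\|+D(h).$$

*(ii) If $H$ takes values in $[-K,K]^d$ and has a density bounded by $\rho$, then*

$$\mathbb ED(H)\le8d^2(2K)^{d-1}\rho\,\Lambda r^2.$$

*Proof.* Say that $\psi$ *controls* $\Phi$ if $\psi+y\cdot\Phi$ is convex for every $\|y\|\le1$. In particular, $\psi$ is convex. We first construct a $\Lambda$-Lipschitz control function.

For a block, take $\psi(h)=\sum_ia_i\sigma(u_i\cdot h+\tau_i)$.

For a composition, start from $\Phi_0=\mathrm{id}$ and $\psi_0=0$. Suppose that $\psi_k$ controls $\Phi_k$, and let $\Phi_{k+1}=\Phi_k+\sum_ia_iv_i\sigma(z_i)$ with $z_i=u_i\cdot\Phi_k+\tau_i$. Set

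$$\psi_{k+1}=\psi_k+\sum_ia_i\big(\sigma(z_i)+2\psi_k\big).$$

The function $\sigma(z_i)+\psi_k=\max(z_i+\psi_k,\psi_k)$ is convex. Hence so is

$$\psi_{k+1}+y\cdot\Phi_{k+1}=(\psi_k+y\cdot\Phi_k)+\sum_ia_i\Big[(1+y\cdot v_i)\big(\sigma(z_i)+\psi_k\big)+(1-y\cdot v_i)\psi_k\Big].$$

At each layer, $\mathrm{Lip}(\psi_k)+\mathrm{Lip}(\Phi_k)$ grows by a factor of at most $1+2m_k$. It therefore stays below $e^{2M}$.

Now let $s=2r\sqrt d$, let $(\mathrm e_j)$ be the standard basis, and define

$$D(h)=\sum_{j=1}^d\big[\psi(h+s\mathrm e_j)+\psi(h-s\mathrm e_j)-2\psi(h)\big].$$

Put $\delta^\circ=\delta-\mathbf E\delta$, so that $\|\delta^\circ\|\le2r$. Jensen's inequality for $\psi+y\cdot\Phi$, optimized over $y$, gives

$$\|\mathbf E\Phi(h+\delta^\circ)-\Phi(h)\|\le\mathbf E\psi(h+\delta^\circ)-\psi(h)=\mathbf E\,\Gamma(\delta^\circ).$$

Here $\Gamma(z)=\psi(h+z)-\psi(h)-p\cdot z$, where $p$ is a subgradient of $\psi$ at $h$. The function $\Gamma$ is convex and nonnegative, and the ball of radius $2r$ lies in the convex hull of the points $\pm s\mathrm e_j$. Thus

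$$\Gamma(\delta^\circ)\le\sum_j\big[\Gamma(s\mathrm e_j)+\Gamma(-s\mathrm e_j)\big]=D(h).$$

Since $\Phi$ is $\Lambda$-Lipschitz, (i) follows.

Finally, a convex $\Lambda$-Lipschitz function $\chi$ on $\mathbb R$ satisfies

$$\int_{\mathbb R}\big[\chi(z+s)+\chi(z-s)-2\chi(z)\big]\,\mathrm dz=s^2\big(\chi'(+\infty)-\chi'(-\infty)\big)\le2\Lambda s^2 .$$

Apply this to $\psi$ on each line parallel to $\mathrm e_j$, and integrate the other coordinates over $[-K,K]^{d-1}$. Summing over $j$ proves (ii). ∎
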